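# An elementary proof of the existence of Cournot-Nash-Walras equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** Outrata, Ferris, Červinka and Outrata used Brouwer's theorem to show that a Cournot market with a tradable rare resource has a Cournot-Nash-Walras (CNW) equilibrium. Their model has smooth data, convex costs and resource requirements, a strictly convex inverse demand with concave industry revenue, compact production intervals that exclude zero total output, and endowments that more than cover minimal production. We prove their theorem under the same assumptions by applying the intermediate value theorem to the total output of a strictly convex program. The price of the resource is then given by a formula. The proof is self-contained and needs neither a multidimensional fixed point theorem nor an a priori bound on the price.

**Keywords** Cournot-Nash-Walras equilibrium · Existence · Convex programming · Intermediate value theorem

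## 1 Introduction and preliminaries

In the markets studied by Flåm [2], see also [3], competing firms depend on a resource of fixed supply, such as emission permits, which they may trade among themselves. Outrata, Ferris, Červinka and Outrata [5] considered firms that act as Cournot oligopolists when selling their product and as price takers when trading the resource. Their main existence result [5, Theorem 1] states that, under assumptions A1–A7 below, both markets can be in equilibrium at once.

The proof in [5] expresses the firms' optimality conditions as a generalized equation, eliminates the traded amounts and bounds the price of the resource. It then uses Brouwer's theorem to solve a variational inequality in the price and all the outputs. Another standard route treats the supply of the resource as a shared constraint and appeals to Rosen's normalized equilibria [6]. That route rests on Kakutani's theorem together with a multiplier rule.

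Here we avoid both fixed point theorems. We freeze the total output at a trial value $t$, minimize one strictly convex function over the productions that the resource allows, and choose $t$ so that the minimizer has total output $t$. This is a scalar equation. The price plays no part in it and is determined afterwards, so it never has to be bounded.

The ingredients are classical. The reduction of Cournot equilibrium to a scalar equation in total output goes back to Selten [7] and to Szidarovszky and Yakowitz [9]. The closest earlier work is that of Murphy, Sherali and Soyster [4], who introduced the objective of our auxiliary program for markets without a rare resource. Our contribution is the observation that, once the resource constraint is placed inside this program, the existence of CNW equilibria also becomes a one-dimensional question.

Section 2 recalls the model and records two properties of the inverse demand. Section 3 proves the theorem. Besides the intermediate value theorem, we take for granted only elementary facts about compact sets and differentiable convex functions.

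The price will come from the following one-constraint case of Slater's multiplier rule [8]. We include its short proof, which follows the familiar extension step of the Hahn-Banach theorem.

**Proposition 1** *Let $f,g$ be real convex functions on a convex set $C$. Suppose that $g$ is negative somewhere and that $f\ge 0$ wherever $g\le 0$. Then*

$$\pi:=\inf\Big\{\frac{f(v)}{|g(v)|}\ \Big|\ v\in C,\ g(v)<0\Big\}$$

*is a nonnegative real number, and $f+\pi g\ge 0$ on $C$.*

*Proof* The infimum is taken over a nonempty set of nonnegative numbers, and the inequality is immediate wherever $g\le 0$. Let $g(w)>0>g(v)$. At the convex combination of $v$ and $w$ with weights proportional to $g(w)$ and $|g(v)|$, convexity gives $g\le 0$, and hence $f\ge 0$. Since $f$ is convex,

$$g(w)f(v)+|g(v)|f(w)\ge 0 .$$

Dividing by $|g(v)|$ and taking the infimum over $v$ gives $f(w)+\pi g(w)\ge 0$. ∎

## 2 Problem formulation

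We use the model of [5]. There are $m$ firms. Firm $i$ owns $e_i$ units of the resource, buys $x_i$ further units at the price $\pi$ (a negative $x_i$ is a sale), and produces $y_i\in A_i=[a_i,b_i]$. This costs $c_i(y_i)$ and consumes $q_i(y_i)$ units of the resource. The total supply of the resource is $\Xi\ge\sum_i e_i$. For $y\in A:=A_1\times\dots\times A_m$ put

$$T(y):=\sum_{i=1}^m y_i,\qquad Q(y):=\sum_{i=1}^m q_i(y_i).$$

The product sells at the price $p(T(y))$, where $p:(0,\infty)\to\mathbb R_+$ is the inverse demand. Given $\pi$ and the outputs of its rivals, firm $i$ faces the problem

$$\begin{array}{ll}\text{minimize} & c_i(y_i)+\pi x_i-p(T(y))\,y_i\\ \text{subject to} & y_i\in A_i,\quad x_i\in\mathbb R,\quad q_i(y_i)\le x_i+e_i .\end{array}\tag{1}$$

The hypotheses of [5] are the following.

- **A1:** Each $c_i$ has a convex $C^2$ extension to an open interval containing $A_i$.
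- **A2:** The function $p$ is of class $C^2$ and strictly convex.
- **A3:** The industry revenue $t\mapsto tp(t)$ is concave.
- **A4:** $0\le a_i<b_i$ for every $i$, and some $a_i$ is positive.
- **A5:** Each $q_i$ vanishes at $0$ and has a convex, increasing $C^2$ extension to an open interval containing $A_i$.
- **A6:** $q_i(a_i)\le e_i$ for every $i$, with strict inequality for some $i$.
- **A7:** Only prices $\pi\ge 0$ are admitted.

With $a=(a_1,\dots,a_m)$ and $b=(b_1,\dots,b_m)$, assumptions A4 and A6 give

$$T(a)>0,\qquad Q(a)<\Xi. \tag{2}$$

**Definition 1** ([2], [5, Definition 2]) A triple $(\bar\pi,\bar y,\bar x)$ with $\bar\pi\ge0$ is a *CNW equilibrium* if

(i) for every $i$, the pair $(\bar y_i,\bar x_i)$ solves (1) with $\pi=\bar\pi$ and $y_j=\bar y_j$ for $j\ne i$;

(ii) $\sum_i(e_i+\bar x_i)\le\Xi$ and $\bar\pi\,\big(\Xi-\sum_i(e_i+\bar x_i)\big)=0$.

We need two well-known consequences of A2 and A3, cf. [4].

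**Lemma 1** *One has $p'<0$ on $(0,\infty)$. For every $s\ge0$, the function $u\mapsto up(u+s)$ is concave on $\{u\ge 0\mid u+s>0\}$.*

*Proof* Since $p''\ge0$, for $t>0$ and $0\le u\le t$ we have

$$2p'(t)+up''(t)\le 2p'(t)+tp''(t)=(tp(t))''\le 0 .$$

For $t=u+s$ the left-hand side is the second derivative of $up(u+s)$, which proves concavity. For $u=0$ we get $p'\le0$. As $p'$ is strictly increasing, $p'(t)<p'(t+1)\le0$. ∎

## 3 Existence of CNW equilibria

For $t\in I:=[T(a),T(b)]\subset(0,\infty)$ consider the program

$$\begin{array}{ll}\text{minimize} & F_t(y):=\displaystyle\sum_{i=1}^m\Big(c_i(y_i)-p(t)\,y_i-\tfrac12\,p'(t)\,y_i^2\Big)\\[2mm] \text{subject to} & y\in K:=\{y\in A\mid Q(y)\le\Xi\}.\end{array}\tag{3}$$

The objective, taken from [4], is built so that its $i$th partial derivative is the marginal cost minus the marginal revenue of firm $i$ whenever $T(y)=t$.

**Lemma 2** *For some $t\in I$, program (3) has a solution $\bar y$ with $T(\bar y)=t$.*

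*Proof* The set $K$ is compact and convex, and it contains $a$ by (2). Since $p'(t)<0$, the continuous function $F_t$ is strictly convex. So (3) has exactly one solution $y(t)$.

Let $t_k\to t$ in $I$, and let $z\in K$ be a cluster point of $y(t_k)$. Passing to the limit along a subsequence in $F_{t_k}(y(t_k))\le F_{t_k}(y(t))$ gives $F_t(z)\le F_t(y(t))$, so $z=y(t)$. As $K$ is compact, $y(\cdot)$ is continuous.

Since $y(t)\in A$, the continuous function $T(y(t))-t$ is nonnegative at $t=T(a)$ and nonpositive at $t=T(b)$. It therefore has a zero. ∎

**Theorem 1** *Under A1–A7 a CNW equilibrium exists.*

*Proof* Take $t$ and $\bar y$ from Lemma 2 and put $\bar x_i:=q_i(\bar y_i)-e_i$. By (2), Proposition 1 applies on $C=A$ to $f=F_t-F_t(\bar y)$ and $g=Q-\Xi$. It gives $\bar\pi\ge0$ such that

$$F_t(y)+\bar\pi\,(Q(y)-\Xi)\ge F_t(\bar y)\qquad\text{for all }y\in A. \tag{4}$$

Setting $y=\bar y$ and using $Q(\bar y)\le\Xi$, we obtain $\bar\pi\,(Q(\bar y)-\Xi)=0$. Since $Q(\bar y)=\sum_i(e_i+\bar x_i)$, condition (ii) holds. Moreover, (4) now says that $\bar y$ minimizes $F_t+\bar\pi Q$ over the box $A$.

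To verify (i), fix $i$ and let $s:=t-\bar y_i$ be the total output of the other firms. Because $\bar\pi\ge 0$, the objective of (1) at any feasible pair $(u,x_i)$ is at least

$$\varphi(u):=c_i(u)+\bar\pi\,(q_i(u)-e_i)-u\,p(u+s),$$

with equality at the feasible pair $(\bar y_i,\bar x_i)$. By A1, A5 and Lemma 1, $\varphi$ is convex on $A_i$. Furthermore,

$$\varphi'(\bar y_i)=c_i'(\bar y_i)+\bar\pi q_i'(\bar y_i)-p(t)-p'(t)\,\bar y_i=\frac{\partial (F_t+\bar\pi Q)}{\partial y_i}(\bar y).$$

Hence, for every $u\in A_i$,

$$\varphi(u)-\varphi(\bar y_i)\ge\varphi'(\bar y_i)(u-\bar y_i)\ge0 .$$

The first inequality is convexity, and the second holds because $\bar y$ minimizes $F_t+\bar\pi Q$ over $A$. Thus $(\bar y_i,\bar x_i)$ solves (1). ∎

*Remark 1* Assumption A6 entered only through $Q(a)<\Xi$. The proof did not use the monotonicity of $q_i$, the condition $q_i(0)=0$, or second derivatives of $c_i$ and $q_i$. It did use the convexity of $q_i$. It therefore does not cover the separate observation, made after Theorem 1 in [5], that stationary points exist when this part of A5 is dropped.

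*Remark 2* The equation in Lemma 2 stays scalar if there are several resources, each with its own price, provided that all requirement functions are convex and continuously differentiable and that $Q(a)<\Xi$ holds componentwise. Write the resource constraints as $g_1,\dots,g_r\le0$. For $k=r,\dots,1$ in turn, apply Proposition 1 to $f+\sum_{l>k}\bar\pi_lg_l$ and $g_k$ on the set $\{y\in A\mid g_l(y)\le0\text{ for }l<k\}$. This yields (4) with a price vector, and the rest of the proof is unchanged.

*Remark 3* The proof also gives a method of computation. Bisect $I$, solving (3) once per step and keeping an interval on which $T(y(t))-t$ is nonnegative at the left end and nonpositive at the right end. The midpoints converge to a zero $t$ of this function. By continuity, the corresponding solutions of (3) converge to the equilibrium production $\bar y=y(t)$. An associated equilibrium price is

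$$\bar\pi=\inf\Big\{\frac{F_t(y)-F_t(\bar y)}{\Xi-Q(y)}\ \Big|\ y\in A,\ Q(y)<\Xi\Big\}.$$

The continuity of $y(\cdot)$ used here, proved directly in Lemma 2, is a special case of Berge's maximum theorem [1].

## References

1. C. Berge: Topological Spaces, Oliver and Boyd, Edinburgh (1963)
2. S.D. Flåm: Noncooperative games, coupling constraints, and partial efficiency, Economic Theory Bulletin, 4, 213–229 (2016)
3. S.D. Flåm and K. Gramstad: Reaching Cournot-Walras equilibrium, ESAIM: Proceedings and Surveys, 57, 12–22 (2017)
4. F.H. Murphy, H.D. Sherali and A.L. Soyster: A mathematical programming approach for determining oligopolistic market equilibrium, Mathematical Programming, 24, 92–106 (1982)
5. J.V. Outrata, M.C. Ferris, M. Červinka and M. Outrata: On Cournot-Nash-Walras equilibria and their computation, Set-Valued and Variational Analysis, 24, 387–402 (2016). Assumptions and statement numbers are cited from the preprint version.
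6. J.B. Rosen: Existence and uniqueness of equilibrium points for concave n-person games, Econometrica, 33, 520–534 (1965)
7. R. Selten: Preispolitik der Mehrproduktenunternehmung in der statischen Theorie, Springer, Berlin (1970)
8. M. Slater: Lagrange multipliers revisited, Cowles Commission Discussion Paper, Mathematics 403 (1950)
9. F. Szidarovszky and S. Yakowitz: A new proof of the existence and uniqueness of the Cournot equilibrium, International Economic Review, 18, 787–789 (1977)
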